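\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ol}{\overline}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}

\title{A Direct Proof of the Hu--Tang Theorem on Mixed Deterministic and Random Linear Quadratic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hu and Tang solved the linear quadratic stochastic control problem in which one control is deterministic and the other is adapted. Their main theorem assumes bounded deterministic coefficients, nonnegative state weights and uniformly positive control weights. We derive the whole theorem from one sum-of-squares identity. The identity determines the optimal feedback. Evaluated at a constant initial state and at the same state with a random sign, it also bounds both Riccati unknowns, so that their global existence follows from Picard's theorem. No adjoint equation and no prior result on Riccati equations is used. The argument also allows a singular control weight $R$, provided the terminal weight is positive definite and $R+D'D$ is uniformly positive, where $D$ is the control coefficient in the diffusion. On an infinite horizon it applies to constant coefficients with a positive definite state weight and $R+D'D>0$, when the random control can stabilize the system.
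\end{abstract}

\section{Introduction and formulation of the problem}

Fix a horizon $T>0$. We write $\mathbb S^n$ for the space of symmetric $n\times n$ matrices, $M'$ for the transpose of $M$, and $S[x]:=\langle Sx,x\rangle$. For a matrix function, $S\gg0$ means that $S(s)\ge\alpha I$ for some $\alpha>0$ and all $s$. A dot is a time derivative. For a random vector $Z$ we put
\[
\ol Z:=\E Z,\qquad \wt Z:=Z-\E Z .
\]

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\mathcal F_s)$. Given $t\in[0,T]$ and a square integrable $\mathcal F_t$-measurable vector $\xi$ in $\R^n$, consider the stochastic differential equation (SDE)
\begin{equation}\label{state}
\begin{split}
dX&=(AX+B^1u^1+B^2u^2)\,ds+\sum_{j=1}^d(C^jX+D^{1j}u^1+D^{2j}u^2)\,dW^j,\\
X_t&=\xi,
\end{split}
\end{equation}
with the cost
\begin{equation}\label{cost}
J(t,\xi;u):=\frac12\,\E\Big(G[X_T]+\int_t^T\big(Q[X]+R^1[u^1]+R^2[u^2]\big)\,ds\Big).
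\end{equation}
Throughout, all coefficients are deterministic, bounded and Borel measurable in time, and $G,Q,R^1,R^2$ are symmetric and nonnegative. A control $u=(u^1,u^2)$ is \emph{admissible} if $u^1\in L^2(t,T;\R^{l_1})$ is deterministic and $u^2\in L^2_{\mathcal F}(t,T;\R^{l_2})$ is adapted and square integrable. The problem is to minimize $J(u):=J(0,x_0;u)$ for a given $x_0\in\R^n$.

Let $C$, $D^1$, $D^2$ be the matrices with $nd$ rows obtained by stacking the $C^j$, $D^{1j}$, $D^{2j}$, and set
\[
B:=(B^1,B^2),\qquad D:=(D^1,D^2),\qquad R:=\operatorname{diag}(R^1,R^2).
\]
On such stacks a matrix $S\in\mathbb S^n$ acts as $\operatorname{diag}(S,\dots,S)$. For example, $C'SC=\sum_j(C^j)'SC^j$. The noise term in \eqref{state} is abbreviated to $(CX+Du)\,dW$.

When both controls are adapted and $R\gg0$, the problem is solved by one Riccati equation; see Wonham \cite{Wonham} and Yong and Zhou \cite[Chapter 6]{YZ}. The mixed problem was solved by Hu and Tang \cite[Theorem 3.2]{HT} by means of two Riccati equations. They decouple a forward-backward optimality system, prove matrix inequalities that bring the second Riccati equation within the classical theory, and obtain uniqueness from a theorem on mean-field backward SDEs.

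A shorter known route is mean-field control, which contains the mixed problem once $u^1$ is replaced by $\E u^1$ in the dynamics. The closest work is that of Yong \cite{Yong}, who separates mean from fluctuation and verifies the feedback by completing squares; see also Basei and Pham \cite{BP}. On that route the Riccati equations are solved separately, by appeal to the classical existence theorem \cite[Chapter 6, Theorem 7.2]{YZ}. That theorem is proved by a monotone iteration of linear matrix equations. Wei and Yong \cite{WY} likewise use policy iteration in a recent operator-valued setting.

Here this separate existence theory is not needed. We complete the squares first, on any interval where the Riccati equations happen to have a solution, and for a random initial state. The two unknowns are then the optimal costs from $x$ and from $x$ with a random sign. Each therefore lies between zero and the cost of applying no control, and this is enough to continue both to time $0$.

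The devices themselves are known. The mean--fluctuation completion of squares is taken from \cite{Yong}. Excluding blow-up by comparison with the zero control goes back to Kalman \cite{Kalman} in the deterministic case. Centered initial states are used by Sun \cite[Section 4]{Sun} in his study of the mean-field Riccati equations. Our contribution is to combine them so that one identity proves the entire theorem. Beyond linear algebra we use only It\^o's formula, Picard's theorem for ordinary differential equations, and the basic fact that a linear SDE with bounded coefficients and square integrable data has a unique solution, with $\E\sup_s|X_s|^2$ bounded by a constant times the squared norm of the data.

Section 2 proves the identity. Section 3 deduces the main theorem and matches our formulas with those of \cite{HT}. The remaining sections are by-products, on which the main theorem does not depend: particular cases in Section 4, singular weights in Section 5, and the infinite horizon in Section 6.

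\section{Necessary and sufficient condition of optimality}

The Riccati equations are
\begin{align}
\dot P_1+P_1A+A'P_1+C'P_1C+Q&=\Theta_1'\Lambda_2^{-1}\Theta_1, & P_1(T)&=G,\label{ric1}\\
\dot P_2+P_2A+A'P_2+C'P_1C+Q&=\Theta'\Lambda^{-1}\Theta, & P_2(T)&=G,\label{ric2}
\end{align}
where
\begin{align*}
\Lambda_2&:=R^2+(D^2)'P_1D^2, & \Theta_1&:=(B^2)'P_1+(D^2)'P_1C,\\
\Lambda&:=R+D'P_1D, & \Theta&:=B'P_2+D'P_1C .
\end{align*}
Solutions are absolutely continuous $\mathbb S^n$-valued functions satisfying the equations almost everywhere. Call a solution $(P_1,P_2)$ on $[t,T]$ \emph{regular} if $\Lambda\gg0$ there. No sign is imposed on $P_1$ or $P_2$. Since $\Lambda_2$ is a diagonal block of $\Lambda$, a regular solution has bounded gains
\begin{equation}\label{gains}
M^2:=-\Lambda_2^{-1}\Theta_1,\qquad M=\begin{pmatrix}M^1\\ M^3\end{pmatrix}:=-\Lambda^{-1}\Theta ,
\end{equation}
where $M^1$ has $l_1$ rows and $M^3$ has $l_2$ rows.

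\begin{theorem}\label{squares}
Let $(P_1,P_2)$ be a regular solution on $[t,T]$. For every initial state $\xi$ and every admissible $u$,
\begin{equation}\label{identity}
\begin{split}
2J(t,\xi;u)={}&\E P_1(t)[\wt\xi\,]+P_2(t)[\ol\xi\,]\\
&+\E\int_t^T\Big(\Lambda_2\big[\wt{u^2}-M^2\wt X\big]+\Lambda\big[\ol u-M\ol X\big]\Big)\,ds .
\end{split}
\end{equation}
Exactly one admissible control satisfies
\begin{equation}\label{feedback}
\ol u=M\ol X,\qquad \wt{u^2}=M^2\wt X .
\end{equation}
Consequently it is the unique optimal control, and
\begin{equation}\label{value}
\min_u 2J(t,\xi;u)=\E P_1(t)[\wt\xi\,]+P_2(t)[\ol\xi\,].
\end{equation}
\end{theorem}

\begin{proof}
Since $u^1$ is deterministic, $\wt u=(0,\wt{u^2})$, and \eqref{state} splits into
\begin{equation}\label{split}
d\ol X=(A\ol X+B\ol u)\,ds,\qquad d\wt X=(A\wt X+B^2\wt{u^2})\,ds+(CX+Du)\,dW .
\end{equation}
Put $V:=\E P_1[\wt X]+P_2[\ol X]$ and $q(x,u):=P_1[Cx+Du]+Q[x]+R[u]$. Apply It\^o's formula. The stochastic integral has mean zero, because $\sup_s|\wt X_s|$ and $(\int_t^T|CX+Du|^2ds)^{1/2}$ are square integrable. We get
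\begin{align*}
\dot V+\E\big(Q[X]+R[u]\big)={}&\E\big(\dot P_1[\wt X]+2\langle P_1\wt X,A\wt X+B^2\wt{u^2}\rangle\big)\\
&+\dot P_2[\ol X]+2\langle P_2\ol X,A\ol X+B\ol u\rangle+\E q(X,u).
\end{align*}
As $q$ is a deterministic quadratic form, $\E q(X,u)=\E q(\wt X,\wt u)+q(\ol X,\ol u)$. By \eqref{ric1}, the terms with a tilde add up to the expectation of
\[
(\Theta_1'\Lambda_2^{-1}\Theta_1)[\wt X]+2\langle\Theta_1\wt X,\wt{u^2}\rangle+\Lambda_2[\wt{u^2}]
=\Lambda_2\big[\wt{u^2}-M^2\wt X\big].
\]
By \eqref{ric2}, the terms with a bar add up to
\[
(\Theta'\Lambda^{-1}\Theta)[\ol X]+2\langle\Theta\ol X,\ol u\rangle+\Lambda[\ol u]=\Lambda\big[\ol u-M\ol X\big].
\]
Integrating over $[t,T]$ and using $V_T=\E G[X_T]$ gives \eqref{identity}.

If $u$ satisfies \eqref{feedback}, then by \eqref{split} the pair $(y,Y)=(\ol X,\wt X)$ solves the linear system
\begin{equation}\label{closed}
\begin{aligned}
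dy&=(A+BM)y\,ds, & y_t&=\ol\xi,\\
dY&=(A+B^2M^2)Y\,ds+\big((C+D^2M^2)Y+(C+DM)y\big)\,dW, & Y_t&=\wt\xi .
\end{aligned}
\end{equation}
This system has a unique solution, so there is at most one such $u$. Conversely, let $(y,Y)$ solve \eqref{closed}. Then $y$ is deterministic, and $\E Y=0$ because $\E Y$ solves a homogeneous linear equation from zero. Hence $u:=My+(0,M^2Y)$ is admissible, has the state $y+Y$, and satisfies \eqref{feedback}.
\end{proof}

\section{Synthesis of the optimal control}

\subsection{Existence and uniqueness}

The following is the main theorem of Hu and Tang.

\begin{theorem}\label{main}
Suppose that $R^1\gg0$ and $R^2\gg0$. Then \eqref{ric1} has a unique solution $P_1$ on $[0,T]$, equation \eqref{ric2} has a unique solution $P_2$ on $[0,T]$, and both are nonnegative. There is exactly one optimal control, namely
\begin{equation}\label{opt}
u^{1*}=M^1\ol{X^*},\qquad u^{2*}=M^2\wt{X^*}+M^3\ol{X^*}.
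\end{equation}
The pair $(\ol{X^*},\wt{X^*})$ is the solution of \eqref{closed} with $y_0=x_0$ and $Y_0=0$. The optimal state starts at $x_0$ and solves the mean-field SDE
\begin{equation}\label{mf}
\begin{split}
dX^*={}&\big((A+B^2M^2)X^*+(B^1M^1+B^2M^3-B^2M^2)\ol{X^*}\big)\,ds\\
&+\big((C+D^2M^2)X^*+(D^1M^1+D^2M^3-D^2M^2)\ol{X^*}\big)\,dW .
\end{split}
\end{equation}
The optimal value is $J(u^*)=\frac12\langle P_2(0)x_0,x_0\rangle$.
\end{theorem}

\begin{proof}
\emph{Step 1: a bound for both unknowns.} The basic estimate for the uncontrolled SDE gives a constant $\kappa$, independent of $t$ and $\xi$, such that
\begin{equation}\label{two}
0\le\inf_u2J(t,\xi;u)\le 2J(t,\xi;0)\le\kappa\,\E|\xi|^2 .
\end{equation}
Let $(P_1,P_2)$ be a regular solution on $[t,T]$ with $t>0$, and let $x\in\R^n$. The right side of \eqref{value} equals
\[
P_1(t)[x]\quad\text{for }\xi=x\operatorname{sgn}W^1_t,\qquad\qquad P_2(t)[x]\quad\text{for }\xi=x .
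\]
In both cases $|\xi|=|x|$ almost surely. So \eqref{two} places $(P_1(t),P_2(t))$ in the compact set
\[
\mathcal K:=\{(S_1,S_2):\ 0\le S_1\le\kappa I,\ \ 0\le S_2\le\kappa I\}.
\]
By continuity this also holds for $t=0$.

\emph{Step 2: continuation.} On $\mathcal K$ we have $\Lambda\ge R\gg0$. Hence $\Lambda$ is uniformly positive on a closed $\varepsilon$-neighborhood of $\mathcal K$, for some $\varepsilon>0$. There the vector field of \eqref{ric1}--\eqref{ric2} is bounded and Lipschitz in $(P_1,P_2)$, uniformly in time. Picard's theorem, applied to the integral equations, gives $\delta>0$ with the following property: from any point of $\mathcal K$ at any time $t$, there is a unique solution on $[\max(t-\delta,0),t]$, and it stays in that neighborhood.

Start at time $T$ from $(G,G)\in\mathcal K$. Each such extension produces a regular solution, so by Step 1 it ends in $\mathcal K$ and can be repeated. After $\lceil T/\delta\rceil$ extensions we have a regular solution on $[0,T]$ with values in $\mathcal K$. Local uniqueness holds along it for \eqref{ric1} alone, which does not involve $P_2$, and for \eqref{ric2} with $P_1$ fixed. Thus neither equation has another solution.

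\emph{Step 3: the optimal control.} Apply Theorem \ref{squares} with $(t,\xi)=(0,x_0)$. Then \eqref{feedback} is \eqref{opt}, formula \eqref{value} gives the optimal value, and the sum of the two equations in \eqref{closed} is \eqref{mf}.
\end{proof}

\subsection{The formulas of Hu and Tang}

Equation \eqref{ric1} and the gain $M^2$ are (3.21) and (3.17) of \cite{HT}. We check that \eqref{ric2}, $M^1$ and $M^3$ also agree with the expressions given there, in which $\Lambda$ is inverted blockwise. Put
\begin{align*}
L&:=\Lambda_2^{-1}(D^2)'P_1D^1, & U&:=P_1-P_1D^2\Lambda_2^{-1}(D^2)'P_1,\\
\wh B&:=B^1-B^2L, & \wh\Lambda&:=R^1+(D^1)'UD^1,\\
\Theta_2&:=(B^2)'P_2+(D^2)'P_1C, & \wh\Theta&:=\wh B'P_2+(D^1)'UC .
\end{align*}
In the variables $u^1$ and $w:=u^2+Lu^1$,
\[
\Lambda[u]+2\langle\Theta x,u\rangle=\wh\Lambda[u^1]+2\langle\wh\Theta x,u^1\rangle+\Lambda_2[w]+2\langle\Theta_2x,w\rangle .
\]
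Taking $x=0$ shows that $\wh\Lambda>0$. Comparing the minimizers and the minima of the two sides gives
\begin{gather*}
M^1=-\wh\Lambda^{-1}\wh\Theta,\qquad M^3=-\Lambda_2^{-1}\Theta_2-LM^1,\\
\Theta'\Lambda^{-1}\Theta=\wh\Theta'\wh\Lambda^{-1}\wh\Theta+\Theta_2'\Lambda_2^{-1}\Theta_2 .
\end{gather*}
The first line is (3.16) and (3.18) of \cite{HT}. Expanding the second in powers of $P_2$ turns \eqref{ric2} into their equation (3.23),
\[
\dot P_2+P_2\wt A+\wt A'P_2+\wt Q-P_2\mathcal NP_2=0,
\]
where the tildes are part of their notation:
\begin{align*}
\wt A&=A-B^2\Lambda_2^{-1}(D^2)'P_1C-\wh B\wh\Lambda^{-1}(D^1)'UC,\\
\wt Q&=Q+C'UC-C'UD^1\wh\Lambda^{-1}(D^1)'UC,\\
\mathcal N&=B^2\Lambda_2^{-1}(B^2)'+\wh B\wh\Lambda^{-1}\wh B' .
\end{align*}

Two points of reading should be noted. First, $U$ is an $nd\times nd$ matrix, which need not be block diagonal when $d>1$. Second, the value is printed in \cite{HT} without the factor $\frac12$. The cost \eqref{cost} requires this factor, as one sees by taking $A,B,C,D,Q$ all zero.

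\section{Particular cases}

Let $R\gg0$. If $B^1=0$ and $D^1=0$, then $P_2=P_1$ solves \eqref{ric2}, so $M^1=0$, $M^3=M^2$ and $u^{2*}=M^2X^*$. Thus the classical theorem of \cite{Wonham,YZ}, for the cost \eqref{cost}, comes out of the proof as a special case.

If $B^2=0$ and $D^2=0$, then $\Theta_1=0$ and \eqref{ric1} is linear. In this case $u^{2*}=0$ and
\[
u^{1*}=-\big(R^1+(D^1)'P_1D^1\big)^{-1}\big((B^1)'P_2+(D^1)'P_1C\big)\ol{X^*}.
\]

\section{Singular control weights}

The assumption $R\gg0$ was used only to make $\Lambda$ uniformly positive on $\mathcal K$. A positive lower bound in \eqref{two} can serve the same purpose.

\begin{theorem}\label{singular}
Suppose that $G>0$ and $R+D'D\gg0$. Then all conclusions of Theorem \ref{main} hold, and $P_1,P_2\gg0$.
\end{theorem}

\begin{proof}
Let $R+D'D\ge\alpha I$ with $\alpha>0$. Then $|Cx+Du|^2+R[u]\ge\frac\alpha2|u|^2-|Cx|^2$. By Young's inequality there is $c>0$ such that, for all $x$, $u$ and all times,
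\begin{equation}\label{lower}
2\langle x,Ax+Bu\rangle+|Cx+Du|^2+R[u]\ge-c|x|^2 .
\end{equation}
It\^o's formula for $e^{c(s-t)}|X_s|^2$ now gives
\[
\E|\xi|^2\le e^{cT}\,\E\Big(|X_T|^2+\int_t^TR[u]\,ds\Big).
\]
Thus $2J(t,\xi;u)\ge\kappa_0\E|\xi|^2$, with $\kappa_0:=e^{-cT}\min(1,\lambda_{\min}(G))$. Step 1 therefore holds with $\mathcal K$ defined by $\kappa_0I\le S_i\le\kappa I$. On this set $\Lambda\ge\kappa_0\alpha I$, and Steps 2 and 3 apply unchanged.
\end{proof}

This contains Theorems 5.1 and 5.2 of \cite{HT}. The first assumes $G>0$, $R^1\gg0$ and $(D^2)'D^2\gg0$. Then $R[u]+|Du|^2$ dominates a positive multiple of $|u^1|^2$, hence of $|D^2u^2|^2$, and hence of $|u^2|^2$. The second is the same with the indices exchanged.

\section{The infinite horizon}

Let the coefficients be constant, and put $\ell(x,u):=Q[x]+R[u]$. Admissible controls are now square integrable on $[0,\infty)$, with $u^1$ deterministic and $u^2$ adapted. The cost is $J(u):=\frac12\E\int_0^\infty\ell(X,u)\,ds\in[0,\infty]$. As in \cite{HT}, assume that the random control can stabilize the system: for some matrix $K$, the solution of
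\begin{equation}\label{stab}
d\Phi=(A+B^2K)\Phi\,ds+(C+D^2K)\Phi\,dW,\qquad\Phi_0=I,
\end{equation}
satisfies $\E\int_0^\infty|\Phi|^2ds<\infty$. We follow the usual passage to the limit from finite horizons, which is also used in \cite{HT}.

\begin{theorem}
Assume this stabilizability, together with $Q>0$ and $R+D'D>0$. Then the algebraic equations obtained from \eqref{ric1}--\eqref{ric2} by deleting the derivatives and terminal conditions have exactly one pair of positive definite solutions $(P_1,P_2)$. The unique optimal control is \eqref{opt}, its state satisfies \eqref{closed} and \eqref{mf}, and $J(u^*)=\frac12\langle P_2x_0,x_0\rangle$.
\end{theorem}

\begin{proof}
Take $c$ from \eqref{lower} and choose $\eta\in(0,1]$ with $\eta cI\le Q$. By \eqref{lower} and It\^o's formula, for every control the function
\[
f(\tau):=\E\Big(\eta|X_{1+\tau}|^2+\int_1^{1+\tau}\ell(X,u)\,ds\Big)
\]
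is nondecreasing. Apply Theorem \ref{singular} with $G=\eta I$, and set $\Pi_i(\tau):=P_i(T-\tau)$. This does not depend on $T\ge\tau$, since the equations are autonomous. By \eqref{value}, $\Pi_i(\tau)[x]$ is the minimum of $f(\tau)$ over all controls, where $X_1=x\operatorname{sgn}W^1_1$ for $i=1$ and $X_1=x$ for $i=2$. So $\Pi_i$ is nondecreasing, starting from $\eta I$.

For the control $u=(0,KX)$, stabilizability gives $\E\int_1^\infty|X|^2ds<\infty$, and hence $\liminf_{s\to\infty}\E|X_s|^2=0$. By monotonicity, $f(\tau)\le\E\int_1^\infty\ell(X,u)\,ds<\infty$ for all $\tau$. Thus each $\Pi_i$ converges to a matrix $P_i\ge\eta I$. The vector field is continuous at $(P_1,P_2)$, so this limit is an equilibrium and solves the algebraic equations.

Now take any positive definite solution pair. It has $\Lambda>0$, and the computation in Theorem \ref{squares} gives, for every $T$,
\begin{multline*}
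V_T+\E\int_0^T\ell(X,u)\,ds\\
=P_2[x_0]+\E\int_0^T\Big(\Lambda_2\big[\wt{u^2}-M^2\wt X\big]+\Lambda\big[\ol u-M\ol X\big]\Big)\,ds,
\end{multline*}
where $0\le V_T\le\text{const}\cdot\E|X_T|^2$. For the feedback \eqref{feedback} this yields $2J(u^*)\le P_2[x_0]$. Since $Q>0$, the state $X^*$ is square integrable on $[0,\infty)$, so $u^*$ is admissible. For any $u$ of finite cost, $Q>0$ gives $\liminf_{T\to\infty}V_T=0$. Therefore $2J(u)$ equals $P_2[x_0]$ plus the expected integral of the two squares over $[0,\infty)$. This proves optimality, uniqueness and the value formula.

The same argument, started at time $1$ from the two initial states above, identifies $P_1[x]$ and $P_2[x]$ as twice the respective optimal costs. Hence the pair is unique.
\end{proof}

By the observation after Theorem \ref{singular}, each of the three alternative conditions in \cite[Theorem 6.3]{HT} implies $R+D'D>0$. That theorem is therefore included, with the same factor $\frac12$ in the value.

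\begin{thebibliography}{9}

\bibitem{BP} M. Basei and H. Pham, A weak martingale approach to linear-quadratic McKean--Vlasov stochastic control problems, \emph{J. Optim. Theory Appl.} 181 (2019), 347--382.

\bibitem{HT} Y. Hu and S. Tang, Mixed deterministic and random optimal control of linear stochastic systems with quadratic costs, \emph{Probab. Uncertain. Quant. Risk} 4 (2019). Theorem and equation numbers refer to arXiv:1708.06547.

\bibitem{Kalman} R. E. Kalman, Contributions to the theory of optimal control, \emph{Bol. Soc. Mat. Mexicana} 5 (1960), 102--119.

\bibitem{Sun} J. Sun, Mean-field stochastic linear quadratic optimal control problems: open-loop solvabilities, \emph{ESAIM Control Optim. Calc. Var.} 23 (2017), 1099--1127.

\bibitem{WY} Q. Wei and J. Yong, Mean-field stochastic linear-quadratic control problems with random coefficients: an operator-theoretic Lyapunov--Riccati framework, arXiv:2612.20399 (2026).

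\bibitem{Wonham} W. M. Wonham, On a matrix Riccati equation of stochastic control, \emph{SIAM J. Control} 6 (1968), 681--697.

\bibitem{Yong} J. Yong, Linear-quadratic optimal control problems for mean-field stochastic differential equations, \emph{SIAM J. Control Optim.} 51 (2013), 2809--2838.

\bibitem{YZ} J. Yong and X. Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer, New York, 1999.

\end{thebibliography}

\end{document}
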